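# How Well Conditioned Is an Optimizer's Norm? Sharp Bounds for Adaptive Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaswani et al. (2020) showed that every interpolating linear model is a minimum-norm or maximum-margin solution for some quadratic norm. Their norm is built from the solution, with no bound on its condition number. We compute the best-conditioned such norm, and bound it in advance for gradient methods, with or without momentum, whose preconditioners have condition number at most $\kappa$ and otherwise vary arbitrarily. For over-parameterized regression with a Gram matrix of condition number at most $\chi$, the worst-case condition number of the norm is
$$\Theta(\kappa\chi^{\beta}),\qquad \beta=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,$$
with absolute constants. We also find the exact worst case for each sample size. It is exponential, even for diagonal preconditioners. For each individual data matrix, we give a spectral formula that is tight up to an absolute power. Classification on separable data behaves differently: if the direction converges, it is a maximum-margin direction for a fixed norm of condition number at most $\kappa$.

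## 1 Introduction

When many models fit the training data, the optimizer decides which one is returned. For linear models, gradient descent (GD) returns the minimum $\ell_2$-norm interpolator in regression and the maximum $\ell_2$-margin direction in classification [2, 3]. Adaptive methods can return other solutions, with different test errors [4].

Vaswani et al. [1, Lemmas 1 and 2] proved that each of these solutions is optimal for some norm $\|w\|_{P^{-1}}=(w^\top P^{-1}w)^{1/2}$. Equivalently, it is the limit of GD with a fixed preconditioner $P$. This holds for every interpolator, however poor. To learn something about a particular optimizer, one must know how far its norm can be from the Euclidean one.

We answer this question for methods of the form
$$m_t=\mu m_{t-1}+(1-\mu)\nabla f(w_t),\qquad w_{t+1}=w_t-\eta_tP_tm_t. \tag{1}$$
Here $m_{-1}=0$, $\mu\in[0,1)$, $\eta_t>0$ and $\sum_t\eta_t=\infty$. Each $P_t$ is symmetric positive definite with condition number at most $\kappa$. It may depend on the trajectory and need not converge. Full-batch Adagrad, RMSProp and Adam have this form whenever their preconditioners stay $\kappa$-conditioned.

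Let $K(\kappa)=(\kappa+1)^2/(4\kappa)$ be the Kantorovich constant. It is increasing on $[1,\infty)$, and $K(\kappa)\le\kappa\le4K(\kappa)$. Throughout,
$$K=K(\kappa),\qquad s=\frac{\kappa-1}{\kappa+1},\qquad c=\sqrt{1-s^2}=K^{-1/2},\qquad \beta=\frac{1-c}{1+c}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$
By moving a scalar into $\eta_t$, we normalize the preconditioners so that $\|P_t-I\|\le s$.

### 1.1 Background and Contributions

**The best norm**: Let $\kappa^*(w)$ be the smallest condition number of a matrix $P$ for which $w$ is optimal. Propositions 1 and 2 compute it for every interpolator. They follow from the classical Kantorovich–Wielandt angle inequality [14]. Our main results concern its size for the method (1).

**Over-parameterized linear regression**: Fixed preconditioners are analyzed in [1, 2, 5]. For varying ones, Shah et al. [6] bound the component of the solution outside the data span, under decay assumptions and with unspecified constants. Ghane et al. [7] study dual-space preconditioned GD for more general losses. They bound the ratio of the solution's norm to the minimum norm by a factor at least linear in $\chi$.

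The Łojasiewicz path-length argument [8, 9] bounds this ratio by $O(\sqrt{\kappa\chi})$, which corresponds to $\kappa^*=O(\kappa\chi)$. For unpreconditioned GD on quadratics, the worst-case relative path length is only of order $\sqrt{\log\chi}$ [9].

In Section 2 we show that the right order for (1) is $\kappa^*=\Theta(\kappa\chi^\beta)$. For example, $\kappa=4$ gives the exponent $1/9$ in place of $1$. We also prove the sharp inequality $K(\kappa^*)\le K(\kappa)^n$ for $n$ samples, and two-sided bounds for every data matrix.

**Linear classification on separable data**: The implicit bias is known for steepest descent [2], for Adagrad, whose preconditioner converges [10], and for Adam in several regimes [11, 12, 13]. Each of these analyses uses a specific update rule. In Section 3 we obtain $\kappa^*\le\kappa$ for arbitrary sequences $P_t$, in both the under- and over-parameterized regimes.

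## 2 Over-parameterized linear regression

Let $X\in\mathbb R^{n\times d}$ have rank $n<d$, let $y\ne0$, and let $f(w)=\frac12\|Xw-y\|^2$. The nonzero eigenvalues of $H=X^\top X$ are $\lambda_1\le\dots\le\lambda_n$. We set $\lambda_0=0$ and $\chi=\lambda_n/\lambda_1$. The min-norm solution is $w_{\rm mn}=X^\top(XX^\top)^{-1}y$.

### 2.1 The best-conditioned equivalent norm

For an interpolator $w$, let $\kappa^*(w)$ be the least condition number of a matrix $P\succ0$ such that $w$ minimizes $\|\cdot\|_{P^{-1}}$ among interpolators. We use the following classical fact.

**Lemma 1.** *For nonzero vectors $a,b$, there is a matrix $P\succ0$ of condition number at most $\kappa$ with $Pa=b$ if and only if $\langle a,b\rangle\ge c\|a\|\|b\|$.*

**Proposition 1.** *Every interpolator satisfies $K(\kappa^*(w))=\|w\|^2/\|w_{\rm mn}\|^2$.*

### 2.2 The norm of an adaptive method

Fix $\kappa>1$. Call a run of (1) *admissible* if $w_0=0$ and
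$$\eta_t\lambda_n\le\frac{1-\sqrt\mu}{1+\sqrt\mu}\qquad\text{for all }t. \tag{2}$$
Without momentum this is the usual condition $\eta_t\le1/\lambda_n$. With momentum it is the range of step-sizes in which the unpreconditioned heavy-ball method does not oscillate. Define
$$B_\kappa(X)=\prod_{j=1}^n\frac{\lambda_j}{c^2\lambda_j+s^2\lambda_{j-1}}\ \le\ K^n .$$

**Theorem 1.** *Every admissible run converges to an interpolator $w_\infty$, and*
$$K(\kappa^*(w_\infty))\le\min\{B_\kappa(X),\ 10^3K\chi^\beta\}.$$

Let $\Lambda_\kappa(X)$ be the supremum of $K(\kappa^*(w_\infty))$ over all labels and all admissible runs.

**Theorem 2.** *The following lower bounds hold, already without momentum.*

*(a) For every $X$, we have $\Lambda_\kappa(X)\ge B_\kappa(X)^{1/100}$.*

*(b) For every $n$, the supremum of $\Lambda_\kappa(X)$ over matrices with $n$ rows equals $K^n$. This remains true if all $P_t$ must be diagonal.*

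*(c) For every $\chi\ge1$, there is an $X$ with $\lambda_n/\lambda_1\le\chi$ and $\Lambda_\kappa(X)\ge K\chi^\beta/32$.*

A fixed preconditioner always gives $K(\kappa^*)\le K$. By (b), varying it can cost another factor $K$ for each further sample. By (a), a large loss is possible on every dataset whose spectrum occupies many scales. The matrix in (c) has the Gram spectrum $1,2,\dots,n$, so the polynomial growth does not need large spectral gaps.

These bounds also control generalization. Let $\mathcal R(w)=(w-w^*)^\top\Sigma(w-w^*)$ be the excess risk for the true parameter $w^*$ and feature covariance $\Sigma$. Since $w_\infty-w_{\rm mn}\perp w_{\rm mn}$, Proposition 1 and the triangle inequality give
$$\Big|\sqrt{\mathcal R(w_\infty)}-\sqrt{\mathcal R(w_{\rm mn})}\Big|\le\sqrt{\|\Sigma\|\,(\Lambda_\kappa(X)-1)}\;\|w_{\rm mn}\| .$$
The case $\Sigma=I$, $w^*=w_{\rm mn}$ shows that this factor cannot be improved.

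## 3 Under- and over-parameterized linear classification

We absorb the labels into the features $x_1,\dots,x_n$ and assume that the data are separable. For $w\ne0$, let $\gamma(w)=\min_i\langle w,x_i\rangle/\|w\|$, and let $S(w)$ be the set of minimizing indices. For $S\subseteq[n]$, let $\gamma_S$ be the distance from the origin to $\operatorname{conv}\{x_i:i\in S\}$. The maximum $\ell_2$-margin is $\gamma=\gamma_{[n]}>0$.

For a separator $w$, let $\kappa^*(w)$ be the least condition number of a matrix $P\succ0$ such that $w$ is a positive multiple of the solution of
$$\min_u\ u^\top P^{-1}u\quad\text{subject to}\quad\langle u,x_i\rangle\ge1\ \text{ for all }i. \tag{3}$$

**Proposition 2.** *Every separator satisfies $K(\kappa^*(w))=\gamma_{S(w)}^2/\gamma(w)^2$.*

The matrices that work are those for which $P^{-1}w$ is a *nonnegative* combination of support vectors. This sign condition is also needed in [1, Lemma 2]. For the points $(1,1),(1,2)$ and $w=(1,0)$, the coefficients $(2,-1)$ give $P=I$ there, whereas the maximum $\ell_2$-margin direction is $(1,1)$.

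### 3.1 Exponential loss

Let $f(w)=\frac1n\sum_i\exp(-\langle w,x_i\rangle)$ and $\kappa\ge1$.

**Theorem 3.** *Run (1) from any $w_0$, and suppose that $w_{t+1}-w_t\to0$. This holds automatically if $\sup_t\eta_t$ is below a positive threshold depending only on the data, $w_0$, $\mu$ and $\kappa$. Then $\|w_t\|\to\infty$, and:*

*(a) every limit point $u$ of $w_t/\|w_t\|$ satisfies $\gamma(u)\ge\gamma/\sqrt K$;*

*(b) some limit point satisfies $\kappa^*(u)\le\kappa$.*

Both bounds are attained with one data point $x_1$ and a fixed $P$ for which $x_1$ and $Px_1$ give equality in Lemma 1.

Conversely, every unit separator with $\kappa^*(u)\le\kappa$ is the limiting direction of GD with a fixed $\kappa$-conditioned $P$. This follows from (a) with $\kappa=1$, in the coordinates $P^{-1/2}w$. Thus, among the runs in Theorem 3 that converge in direction, varying preconditioners reach exactly the same classifiers as fixed ones.

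## 4 Conclusion

The equivalent norm of an adaptive method can be bounded from the conditioning of its individual steps. In classification nothing is lost. In regression the worst-case loss is of order $\chi^\beta$, and is exponential in the sample size.

The results concern full gradients. The lower bounds use designed sequences of preconditioners, and we do not claim that Adam or Adagrad attains them. We leave open whether diagonal preconditioners attain the exponent $\beta$.

---

# Supplementary material

**Organization of the Appendix**

- A: Proofs for linear regression
- B: Proofs for linear classification

## A Proofs for linear regression

Let $\Pi$ be the orthogonal projection onto $\ker H$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $H$ for $\lambda_1,\dots,\lambda_n$. Put $\sigma=\sqrt\mu$ and $e_t=w_t-w_{\rm mn}$. Then $\nabla f(w_t)=He_t$, $e_0=-w_{\rm mn}$ and $\Pi e_t=\Pi w_t$.

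### A.1 Proofs of Lemma 1 and Proposition 1

Expanding the square shows that
$$\|b-a\|\le s\|a\|\quad\Longrightarrow\quad 2\langle a,b\rangle\ge\|b\|^2+c^2\|a\|^2\ge2c\|a\|\|b\|. \tag{4}$$
Scaling $P$ so that $\|P-I\|\le s$ gives necessity in Lemma 1.

For sufficiency, rescale $b$ so that $b\perp a-b$. Then $\|b-a\|=s'\|a\|$ with $s'\le s$. If $s'=0$, take $P=I$. Otherwise, let $O$ be the reflection exchanging $a$ and $(b-a)/s'$, and take $P=I+s'O$. Its eigenvalues are $1\pm s'$, so its condition number is at most $\kappa$.

For Proposition 1, an interpolator $w$ is optimal for $P$ if and only if $w=P\nu$ for some $\nu$ in the row space of $X$. The projection of $w$ onto that space is $w_{\rm mn}$. So the largest cosine between $w$ and such a $\nu$ is $\|w_{\rm mn}\|/\|w\|$, and Lemma 1 gives the claim. ∎

In particular,
$$K(\kappa^*(w))=1+\|\Pi w\|^2/\|w_{\rm mn}\|^2. \tag{5}$$

### A.2 Proof of Theorem 1: convergence and the bound in $\chi$

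We modify the standard potential "squared distance plus time multiplied by loss" [15]. The preconditioner enters only through the quadratic constraint (4), as relative errors do in [16].

Rescale so that $\lambda_n=1$ and $\|e_0\|=1$. Then $\eta_t\le(1-\sigma)/(1+\sigma)\le1-\sigma$. We drop the index $t$, mark the next iterate by $+$, and put $v=Pm$. Define $\zeta_0=-e_0$ and $\zeta^+=\mu\zeta+\eta v$. By induction,
$$e^+=e-\eta v,\qquad m=H(e+\mu\zeta).$$
Also $\|v\|\le2\|m\|$, and (4) gives
$$2\langle m,v\rangle-\|v\|^2-c^2\|m\|^2\ge0. \tag{6}$$

**Step 1: energy decay.** Consider one coordinate in an eigenbasis of $H$, with eigenvalue $\lambda\in[0,1]$. By convexity,
$$(\zeta^+)^2\le\sigma\mu\zeta^2+\frac{\eta^2v^2}{1-\sigma}. \tag{7}$$
Put $V_\lambda=\lambda(e^2+\mu\zeta^2)$. Expanding, and then using (7) and the step-size bound, we get
$$V_\lambda-V_\lambda^+=2\eta mv+(1+\mu)\lambda\big(\mu\zeta^2-(\zeta^+)^2\big)\ge\eta\,(2mv-\lambda v^2+\mu\lambda\zeta^2). \tag{8}$$
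Let $V$ be the sum of $V_\lambda$ over all coordinates, and let $D=c^2\|m\|^2+\mu\zeta^\top H\zeta$. By (6) and (8),
$$V-V^+\ge\eta\,(D+\|\Pi v\|^2). \tag{9}$$
Writing $e=(e+\mu\zeta)-\mu\zeta$ gives
$$V\le2\chi\|m\|^2+3\mu\zeta^\top H\zeta\le3K\chi D.$$
Since $\sum\eta_t=\infty$, it follows that $V_t\to0$.

The right side of (9) is at least $2\eta\sqrt D\,\|\Pi v\|$. Hence $\eta\|\Pi v\|\le\sqrt{3K\chi}\,(\sqrt V-\sqrt{V^+})$, so $\Pi w_t$ converges. Thus $w_t$ converges to an interpolator, and for every $N$,
$$\|\Pi w_\infty\|\le\|e_N\|+\sqrt{3K\chi V_N}. \tag{10}$$

We record two summability bounds. Since $V_0\le2$, (9) gives the first bound below. By (7), $\eta\|\zeta\|^2\le\|\zeta\|^2-\|\zeta^+\|^2+4\eta\|m\|^2$, which gives the second:
$$\sum_t\eta_t\|m_t\|^2\le2K,\qquad\sum_t\eta_t\|\zeta_t\|^2\le9K. \tag{11}$$

**Step 2: a weighted energy.** Let $U$ be the sum of $(1+c\lambda)V_\lambda$ over all coordinates, so that $V\le U\le2V$. Let $r=v-(1-c)Hv-cm$. In each coordinate we have the identity
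$$(1-c)(1+c\lambda)(2mv-\lambda v^2)=r^2+(2mv-v^2-c^2m^2)+(1-c)\lambda(1-\lambda)v^2 .$$
Summing, and using (6) and (8), gives
$$(1-c)(U-U^+)\ge\eta\|r\|^2. \tag{12}$$

**Step 3: the potential.** Let $T_0=K$, $T^+=T+(1+c)\eta$ and $W=\|e\|^2+TU$. By (12),
$$W^+-W\le\eta\Big(-2\langle e,v\rangle+\|v\|^2+(1+c)U-\frac{T}{1-c}\|r\|^2\Big).$$
Substitute $v=r+(1-c)Hv+cm$ in the first term, and use
$$-2\langle e,r\rangle\le\frac{1-c}{T}\|e\|^2+\frac T{1-c}\|r\|^2 .$$
Since $(1-c)\eta=\beta(T^+-T)$, this yields
$$W^+\le\Big(1+\beta\,\frac{T^+-T}{T}\Big)W+\eta\,\mathcal E,\qquad \mathcal E=2c\big(U-\langle e,m\rangle\big)-2(1-c)\langle He,v\rangle+\|v\|^2 . \tag{13}$$
Here
$$U-\langle e,m\rangle=\mu\zeta^\top H\zeta+c\|He\|^2+c\mu\|H\zeta\|^2-\mu\langle He,\zeta\rangle .$$
Using $\|He\|\le\|m\|+\|\zeta\|$, we obtain
$$\mathcal E\le10\|m\|^2+10\|m\|\|\zeta\|+8\|\zeta\|^2\le15\|m\|^2+13\|\zeta\|^2 .$$
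By (11), these upper bounds have $\eta_t$-weighted sum at most $147K$. Also $W_0\le5K$.

Let $N$ be the first index with $T_N\ge K\chi$. The increments of $T$ are at most $1+c$, so
$$\sum_{t<N}\frac{T_{t+1}-T_t}{T_t}\le\log\frac{T_N}{K}+\frac{1+c}K\le\log\chi+\frac{2(1+c)}K .$$
Since $2\beta(1+c)/K=2(1-c)c^2\le8/27$, iterating (13) gives
$$W_N\le152\exp(8/27)\,K\chi^\beta\le205K\chi^\beta .$$
Finally, $K\chi V_N\le T_NU_N$. So (10) and Cauchy–Schwarz give $\|\Pi w_\infty\|^2\le4W_N$. By (5), $K(\kappa^*(w_\infty))\le1+820K\chi^\beta\le10^3K\chi^\beta$. ∎

### A.3 Proof of Theorem 1: the spectral bound

**Step 1: the adjoint recursion.** Fix $N$ and a unit vector $z\in\ker H$. Put $p_{-1}=p_0=z$ and $d_{-1}=0$. For $0\le k<N$, with $t=N-1-k$, define
$$\alpha_k=(1-\mu)\eta_t,\qquad q_k=P_tp_k,\qquad d_k=\mu d_{k-1}-\alpha_kHq_k,\qquad p_{k+1}=p_k+d_k .$$
Write $m_t=H\bar e_t$, where $\bar e_{-1}=0$ and $\bar e_t=\mu\bar e_{t-1}+(1-\mu)e_t$. Then
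$$\begin{aligned}\langle p_k,e_{t+1}\rangle+\tfrac{\mu}{1-\mu}\langle d_{k-1},\bar e_t\rangle&=\langle p_k,e_t\rangle+\tfrac1{1-\mu}\langle d_k,\bar e_t\rangle\\&=\langle p_{k+1},e_t\rangle+\tfrac\mu{1-\mu}\langle d_k,\bar e_{t-1}\rangle .\end{aligned}$$
Chaining these equalities gives
$$\langle z,w_N\rangle=\langle p_N-z,e_0\rangle. \tag{14}$$
Each $p_k-z$ lies in the range of $H$, so $\|p_N-z\|^2=\|p_N\|^2-1$. By (5) and (14), it suffices to prove $\|p_N\|^2\le B_\kappa(X)$ for all $z$ and $N$.

**Step 2: one quadratic form for each eigenvalue.** Define $G_0=1$ and, for $1\le j\le n$,
$$E_j(p)=\sum_{i\ge j}\frac{\langle p,v_i\rangle^2}{\lambda_i},\qquad G_j(p)=1+\sum_{i<j}\langle p,v_i\rangle^2+\lambda_jE_j(p).$$
Then $G_j-G_{j-1}=(\lambda_j-\lambda_{j-1})E_j$ and $G_n(p_k)=\|p_k\|^2$. Put $\bar G_j=\max_{k\le N}G_j(p_k)$. We claim that
$$\lambda_jE_j(p_k)\le s^2\bar G_j\qquad\text{for all }k\le N. \tag{15}$$
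Given (15), we have $\bar G_j\le\bar G_{j-1}+s^2(1-\lambda_{j-1}/\lambda_j)\bar G_j$. Equivalently,
$$\bar G_j\le\frac{\lambda_j}{c^2\lambda_j+s^2\lambda_{j-1}}\,\bar G_{j-1}.$$
Multiplying over $j$ proves the bound.

**Step 3: proof of (15).** Fix $j$, and let a hat denote projection onto $\operatorname{span}(v_j,\dots,v_n)$. Put
$$a_k=s^2\bar G_j/\lambda_j-E_j(p_k),\qquad b_k=E_j(d_k).$$
We must show that $a_k\ge0$. Since $\|q_k-p_k\|\le s\|p_k\|$ and $\|\hat p_k\|^2\ge\lambda_jE_j(p_k)$,
$$\|\hat q_k\|^2-2\langle\hat p_k,\hat q_k\rangle\le s^2\|p_k\|^2-\|\hat p_k\|^2\le s^2G_j(p_k)-\lambda_jE_j(p_k)\le\lambda_ja_k. \tag{16}$$
Expanding $E_j(p_k+d_k)$ and $E_j(p_k-d_{k-1})$ gives
$$a_{k+1}=(1+\mu)a_k-\mu a_{k-1}-\mu b_{k-1}-b_k+2\alpha_k\langle\hat p_k,\hat q_k\rangle. \tag{17}$$
Let $h=2\sigma/(1-\sigma)$, so that (2) reads $\eta_t\lambda_n\le1/(1+h)$. By convexity of $E_j$,
$$b_k\le\mu b_{k-1}+\frac{\alpha_k^2\lambda_n}{1-\mu}\|\hat q_k\|^2\le\mu b_{k-1}+\frac{\alpha_k}{1+h}\|\hat q_k\|^2. \tag{18}$$
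Combining (16)–(18), and using $\mu(2+h)=\sigma h$, we get
$$a_{k+1}\ge(1+\mu-\alpha_k\lambda_j)a_k-\sigma^2a_{k-1}+hb_k-\sigma hb_{k-1}.$$
Condition (2) gives $\alpha_k\lambda_j\le(1-\sigma)^2$, so the coefficient of $a_k$ is at least $2\sigma$. Therefore, whenever $a_k\ge0$,
$$a_{k+1}-\sigma a_k-hb_k\ \ge\ \sigma\,(a_k-\sigma a_{k-1}-hb_{k-1}).$$
Initially $a_0=a_{-1}\ge0$ and $b_{-1}=0$. By induction both sides are nonnegative, and $a_{k+1}\ge\sigma a_k\ge0$. ∎

### A.4 Proof of Theorem 2

We construct trajectories in continuous time and then discretize them.

**Lemma 2.** *Let $Q(\tau)$, $0\le\tau\le\tau_1$, be a bounded family of positive definite matrices with condition numbers at most $\kappa$. The curves below are continuous and piecewise $C^1$.*

*(i) If $\dot e=-QHe$ and $y=-Xe(0)\neq0$, then admissible runs can make $\Pi w_\infty$ arbitrarily close to $\Pi(e(\tau_1)-e(0))$.*

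*(ii) If $\dot p=-HQp$ and $p(0)=z$ is a unit vector in $\ker H$, then $\Lambda_\kappa(X)\ge\|p(\tau_1)\|^2$.*

*The runs have $\mu=0$ and use only multiples of $I$ and of the matrices $Q(\tau)$.*

*Proof.* Apply Euler's scheme with mesh $\delta=\tau_1/N$. Its local errors along the given curve are uniformly $o(\delta)$, apart from boundedly many steps with error $O(\delta)$. Since $Q$ is bounded, the scheme converges. For small $\delta$, its steps satisfy (2). After $N$ steps we continue with GD, which leaves $\Pi w$ unchanged. This proves (i), with $w=e-e(0)$.

In (ii), the scheme is the adjoint recursion of the run that uses the same matrices in reverse order. We may assume $p_N\ne z$. Choose the labels so that $e_0=p_N-z$. Then (5) and (14) give $K(\kappa^*(w_\infty))\ge\|p_N\|^2$. ∎

By Lemma 1, a curve with $\dot e=-v$ satisfies the hypothesis of (i) if the cosine between $v$ and $He$ is at least $c$ and $\|v\|/\|He\|$ is bounded. Likewise, a curve with $\dot p=-Hq$ satisfies that of (ii) if the same holds for $q$ and $p$.

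**Proof of (a).** We work through geometrically separated eigenvalues in turn. Such spectra also appear in the path-length lower bound of [9].

Let $\nu_1=\lambda_1$, and let $\nu_{k+1}$ be the smallest eigenvalue that is at least $2\nu_k$, for as long as one exists. Let $u_k$ be a unit eigenvector for $\nu_k$. Put $K_1=K$ and $K_k=\min\{K,\nu_k/\nu_{k-1}\}$ for $k\ge2$.

The $j$-th factor of $B_\kappa(X)$ is at most $K$. For $j\ge2$ it is also at most $(\lambda_j/\lambda_{j-1})^{s^2}$, by the weighted AM–GM inequality. Group the indices into the blocks $\{j:\nu_k\le\lambda_j<2\nu_k\}$. The first factor in block $k$ is at most $K_k$. The product of the others is at most $2^{s^2}\le1+s^2\le\min\{2,K\}\le K_k$. Hence
$$B_\kappa(X)\le\prod_kK_k^2. \tag{19}$$

Let $\delta=4/27$, $A_0=1$ and $A_k^2=A_{k-1}^2\big(1+\delta^2(K_k-1)\big)$. Start from a unit vector $p(0)=z\in\ker H$. In stage $k$, write $p=u+xu_k$ with $u\in\operatorname{span}(z,u_1,\dots,u_{k-1})$. For a time $\log(3/2)/\nu_k$, follow $\dot p=-Hq$ with
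$$q=K_ku+\big(x-\sqrt{K_k-1}\,A_{k-1}\big)u_k .$$
During this stage, $x$ grows from $0$ to $\frac13\sqrt{K_k-1}\,A_{k-1}$. Each later stage $l$ multiplies this coordinate by $(2/3)^{K_l\nu_k/\nu_l}$, and
$$\sum_{l>k}K_l\nu_k/\nu_l\le\sum_{l>k}\nu_k/\nu_{l-1}\le2 .$$
So the coordinate stays at least $\delta\sqrt{K_k-1}\,A_{k-1}$ after stage $k$. The coordinate along $z$ stays equal to $1$.

It follows that $\|u\|\ge A_{k-1}$ throughout stage $k$. Therefore
$$\|q-p\|^2\le K_k(K_k-1)\|u\|^2\le(1-1/K_k)\|q\|^2\le s^2\|q\|^2 ,$$
and (4) gives the cosine condition. By Lemma 2(ii), Bernoulli's inequality and (19),
$$\Lambda_\kappa(X)\ge\prod_k\big(1+\delta^2(K_k-1)\big)\ge\prod_kK_k^{\delta^2}\ge B_\kappa(X)^{8/729}\ge B_\kappa(X)^{1/100}.\qquad∎$$

**Proof of (b).** The upper bound is Theorem 1. For the lower bound, let $D=\operatorname{diag}(1,\kappa)$ and
$$a=\frac{(\sqrt\kappa,1)}{\sqrt{1+\kappa}},\qquad b=\frac{(-1,\sqrt\kappa)}{\sqrt{1+\kappa}},\qquad g=cb-sa .$$
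The vectors $a,b$ are orthonormal, and $a^\top Db/a^\top Da=s/c$. In $(\mathbb R^2)^{\otimes n}$, define
$$u_j=g^{\otimes j}\otimes b^{\otimes(n-j)},\qquad v_j=g^{\otimes(j-1)}\otimes a\otimes b^{\otimes(n-j)} .$$
Then $u_0,v_1,\dots,v_n$ are orthonormal and $u_j=cu_{j-1}-sv_j$.

Let $Q_j$ be the diagonal matrix that acts as $D$ on the $j$-th factor and as the identity on the others. Let $X$ have rows $R^{j/2}v_j^\top$, so that $H=\sum_jR^jv_jv_j^\top$. Start from $p(0)=u_0\in\ker H$. For $j=1,\dots,n$ in turn, follow $\dot p=-HQ_jp$ for a time $\tau R^{-j}$.

Put $Z_j=\operatorname{span}(u_0,v_1,\dots,v_j)$. For $k>j$, every vector in $Q_jZ_j$ has $b$ as its $k$-th factor, so it is orthogonal to $v_k$. Hence $Z_j$ is invariant under $HQ_j$. On $Z_j$, we have $R^{-j}HQ_j\to v_jv_j^\top Q_j$ as $R\to\infty$.

Let first $R\to\infty$ and then $\tau\to\infty$. The map of stage $j$ on $Z_j$ tends to
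$$p\ \mapsto\ p-\frac{v_j^\top Q_jp}{v_j^\top Q_jv_j}\,v_j .$$
This map sends $u_{j-1}$ to $u_{j-1}-(s/c)v_j=u_j/c$. So the final point tends to $c^{-n}u_n$, whose squared norm is $K^n$. Lemma 2(ii) completes the proof. ∎

**Proof of (c).** Let $n=\lfloor\chi\rfloor$, and choose $X$ with $H=\operatorname{diag}(0,1,\dots,n)$. Index the coordinates from $0$, and let $z$ be the zeroth basis vector. The trajectory will be a gradient flow that is inflated radially.

*Step 1: a polynomial inequality.* Let $F(x)=\sum_{k=0}^na_kx^k$ be the Taylor polynomial of $(1-x)^{-\beta}$. Thus $a_0=1$ and $(k+1)a_{k+1}=(k+\beta)a_k$. With $A=(n+\beta)a_n$,
$$(1-x)F'=\beta F-Ax^n,\qquad(1-x)F''=(1+\beta)F'-Anx^{n-1}.$$
Setting $x=1$ gives
$$F(1)=\prod_{k=1}^n\Big(1+\frac\beta k\Big)\le\exp(\beta)\,n^\beta,\qquad F'(1)=\frac{\beta n}{1+\beta}F(1). \tag{20}$$
The two differential identities also give
$$(1-x)\big[(1+\beta)F'^2-\beta FF''\big]=Ax^{n-1}\big[\beta nF-(1+\beta)xF'\big].$$
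The coefficients of $F$ are positive, so $xF'/F$ is nondecreasing for $x>0$. By (20), the right side is therefore nonnegative on $(0,1]$. Since $1-c=2\beta/(1+\beta)$, we conclude that
$$(1-c)FF''\le2F'^2\quad\text{on }(0,1]. \tag{21}$$

*Step 2: the inflated flow.* Let $x=\exp(-2\tau)$ decrease from $1$ to $1/2$. Define the coordinates of $e(\tau)$ by
$$e^{(k)}(\tau)=\phi\sqrt{a_kx^k},\qquad\phi=\big(F'(1)/F'(x)\big)^{\beta/(1+\beta)} .$$
Then $\dot e=-v$, where $v=He-be$ and $b=(1-c)xF''/F'\ge0$. Moreover,
$$\|e\|^2=\phi^2F,\qquad\langle e,He\rangle=\phi^2xF',\qquad\|He\|^2=\phi^2(x^2F''+xF').$$
By (21), $b\|e\|^2\le2\langle e,He\rangle$, so $\|v\|\le\|He\|$. Also $b\langle e,He\rangle\le(1-c)\|He\|^2$. Therefore
$$\langle v,He\rangle\ge c\|He\|^2\ge c\|v\|\|He\| ,$$
which is the cosine condition.

Let $\phi_*$ be the value of $\phi$ at $x=1/2$. Comparison with the full Taylor series gives $F'(1/2)\le\beta2^{1+\beta}$. With (20), this yields
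$$\frac{\phi_*^2}{F(1)}\ge\frac{4^{-\beta}}2\,n^{\frac{2\beta}{1+\beta}}\,F(1)^{-\frac{1-\beta}{1+\beta}}\ge\frac{4^{-\beta}\exp(\beta-1)}{2}\,n^\beta\ge\frac{n^\beta}8. \tag{22}$$

*Step 3: the final phase.* From $x=1/2$ on, follow $\dot e=-He+(s/c)\|He\|z$. The cosine is now exactly $c$. The coordinate $e^{(1)}$ starts at $\phi_*\sqrt{\beta/2}$ and decays at unit rate, and $\|He\|\ge e^{(1)}$. Since $s\sqrt\beta=1-c$, the coordinate $e^{(0)}$ tends to a limit
$$Z\ge\phi_*\Big(1+\frac{1/c-1}{\sqrt2}\Big)\ge\frac{\phi_*}{c\sqrt2}.$$

For $y=-Xe(0)$, we have $\|w_{\rm mn}\|^2=F(1)-1$ and $e^{(0)}(0)=1$. Apply Lemma 2(i) on longer and longer intervals. By (5), Cauchy–Schwarz and (22),
$$\Lambda_\kappa(X)\ge1+\frac{(Z-1)^2}{F(1)-1}\ge\frac{Z^2}{F(1)}\ge\frac{Kn^\beta}{16}\ge\frac{K\chi^\beta}{32}.\qquad∎$$

## B Proofs for linear classification

### B.1 Proof of Proposition 2

Scale $w$ so that $\min_i\langle w,x_i\rangle=1$. By the KKT conditions, $w$ solves (3) if and only if $P^{-1}w$ is a positive multiple of some $\nu\in\operatorname{conv}\{x_i:i\in S(w)\}$. The cosine between $w$ and such a $\nu$ is $\gamma(w)/\|\nu\|$. Its maximum is $\gamma(w)/\gamma_{S(w)}$, and Lemma 1 gives the claim. ∎

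### B.2 Proof of Theorem 3

We compare the growth of the soft margin with the path length, as in the analysis of steepest descent in [2]. To obtain (b), we keep track of the smallest limiting norm of the soft margin's gradient.

Let $R=\max_i\|x_i\|$, $\Delta_t=w_{t+1}-w_t$ and $\psi=-\log f$. Then
$$h_t:=\nabla\psi(w_t)=\sum_iq_{t,i}x_i,$$
where $q_t$ is the probability vector with $q_{t,i}\propto\exp(-\langle w_t,x_i\rangle)$. In particular, $\gamma\le\|h_t\|\le R$. The Hessian of $\psi$ is minus a covariance matrix of the $x_i$, so
$$\psi(w_{t+1})-\psi(w_t)\ge\langle h_t,\Delta_t\rangle-\tfrac12R^2\|\Delta_t\|^2. \tag{23}$$
The momentum can be written as
$$-m_t=f(w_t)\sum_ia_{t,i}\,q_{t,i}\,x_i,\qquad a_{t,i}=(1-\mu)\sum_{k=0}^t\mu^k\exp\langle w_t-w_{t-k},x_i\rangle. \tag{24}$$
By Lemma 1, the angle between $\Delta_t$ and $-m_t$ is at most $\arccos c$.

**Step 1: small step-sizes imply $\Delta_t\to0$.** If $\|\Delta_k\|\le\varepsilon$ for all $k<t$, then
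$$|a_{t,i}-(1-\mu^{t+1})|\le(1-\mu)\sum_{k\ge0}\mu^k\big(\exp(k\varepsilon R)-1\big).$$
The right side is independent of $t$ and tends to $0$ with $\varepsilon$. Also $1-\mu^{t+1}\ge1-\mu$. We can therefore fix $\varepsilon\le c\gamma/(2R^2)$ so small that, under this hypothesis,
$$\|m_t\|\le2Rf(w_t),\qquad\langle h_t,\Delta_t\rangle\ge\tfrac34c\gamma\|\Delta_t\| .$$
Suppose that $\eta_t\le\varepsilon/(4Rf(w_0))$ for all $t$. Induction with (23) gives
$$\|\Delta_t\|\le\varepsilon f(w_t)/f(w_0)\le\varepsilon,\qquad\psi(w_{t+1})-\psi(w_t)\ge\tfrac12c\gamma\|\Delta_t\| .$$
So either $\sum\|\Delta_t\|<\infty$ or $f(w_t)\to0$. In both cases $\Delta_t\to0$.

**Step 2: the margin.** From now on assume only that $\Delta_t\to0$. The recursion
$$a_{t,i}=1-\mu+\mu\exp(\langle\Delta_{t-1},x_i\rangle)\,a_{t-1,i}$$
shows that $a_{t,i}\to1$. By (24), $-m_t=f(w_t)(h_t+o(1))$.

We have $\sum\|\Delta_t\|=\infty$. Otherwise $w_t$ would converge and $\|m_t\|$ would stay bounded away from zero. This is impossible because $\|\Delta_t\|\ge(1-s)\eta_t\|m_t\|$ and $\sum\eta_t=\infty$.

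Let $h_*=\liminf\|h_t\|\ge\gamma$. The angle between $\Delta_t$ and $h_t$ is at most $\arccos c+o(1)$. Summing (23) gives
$$\psi(w_t)\ge(ch_*-o(1))\sum_{k<t}\|\Delta_k\| .$$
Hence $\|w_t\|\to\infty$. Now use
$$\psi(w_t)\le\min_i\langle w_t,x_i\rangle+\log n,\qquad\|w_t\|\le\|w_0\|+\sum_{k<t}\|\Delta_k\| .$$
It follows that every limit direction $u$ satisfies
$$\gamma(u)\ge ch_*\ge c\gamma. \tag{25}$$
This proves (a).

**Step 3: the norm.** Choose a subsequence along which $\|h_t\|\to h_*$, $q_t\to q$ and $w_t/\|w_t\|\to u$. If $i\notin S(u)$ and $j\in S(u)$, then along this subsequence
$$q_{t,i}\le\exp(-\langle w_t,x_i-x_j\rangle)\to0 .$$
So $q$ is supported on $S(u)$, and $h_*=\|\sum_iq_ix_i\|\ge\gamma_{S(u)}$. By (25), $\gamma(u)\ge c\,\gamma_{S(u)}$. Proposition 2 now gives $K(\kappa^*(u))\le c^{-2}=K(\kappa)$, which proves (b). ∎
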